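# The constant in the quadratic bound on the bias terms for the Markov reward approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Goseling proved that the bias terms of a random walk in the positive orthant with negative drift are bounded by an explicit quadratic function plus an unspecified constant. We study how large this constant has to be. We consider irreducible, aperiodic nearest-neighbor walks with drift at most $-1/2$, whose transition probabilities depend on each coordinate only up to a level $L$ and, when non-zero, are at least a small number $\kappa$.

For large $L$, the worst-case constant is $\kappa^{-\Theta(L^2)}$ in the quarter plane and at least doubly exponential in $L$ in dimension three. In every dimension from four on, it grows faster than any computable function of $L$. In these dimensions, no algorithm with a computable running time bounds the bias terms of all such walks. Our quarter-plane examples also contradict the explicit constant in the geometric bound of Bai and Goseling.

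**Keywords:** Markov reward approach, bias terms, quadratic bounds, lower bounds, counter machines

## 1 Introduction

The Markov reward approach [5] estimates the stationary performance $\mathcal F=\sum_n\pi(n)F(n)$ of a Markov chain $R$ by comparing it with a chain $\bar R$ whose stationary distribution $\bar\pi$ is known. Write $P$ and $\bar P$ for the two transition matrices, and $F^t(n)$ for the reward that $R$ is expected to collect in $t$ steps from state $n$. If

$$
\Big|\bar F(n)-F(n)+\sum_{n'}\big(\bar P(n,n')-P(n,n')\big)\big(F^t(n')-F^t(n)\big)\Big|\le G(n)
$$

for all $n$ and $t$, then $\mathcal F$ lies within $\sum_n\bar\pi(n)G(n)$ of $\sum_n\bar\pi(n)\bar F(n)$. The differences $F^t(n')-F^t(n)$ are the *bias terms*. To get a number out of the method, one needs explicit bounds on them that hold for all $t$.

For random walks in the orthant, the linear programs of [9] and [1] produce affine bounds whenever they are feasible. Bai and Goseling [2] gave a general guarantee. Under negative drift, the bias terms are at most $V(n)+V(n')+b_0$, where $V$ is an explicit quadratic function and $b_0$ is only known to be finite. They offer two ways around the unknown constant: a geometric bound with explicit constants, and a linear program that searches for quadratic bounds. They propose polynomials of higher degree as a next step.

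The same kind of constant appears in Lyapunov bounds for Poisson's equation [8]. Glynn, Lin and Liu [7] make it explicit in terms of a multi-step minorization condition, whose parameters must then be supplied. The closest negative result is due to Gamarnik [6], who embeds counter machines in orthant walks with a linear Lyapunov function and shows that deciding whether $\pi(0)$ exceeds a given rational number is impossible. We borrow his device of aborting a computation at random. In his construction the dimension grows with the machine, and every aborted run returns to the origin, so long computations have little effect on rewards.

In this paper we determine how far the quadratic bound can be made explicit. Let $\beta_M(L,\kappa)$ be the best constant $b_0$ that is valid for all rewards $0\le F(n)\le 1+\sum_i n_i$ and all walks in the following class. The walks are irreducible and aperiodic, live in dimension $M$, make nearest-neighbor steps, and have drift at most $-1/2$ in each positive coordinate. Their transition probabilities depend on each coordinate only up to level $L$, and the non-zero ones are at least $\kappa$, where $\kappa\le 1/(8M)$. Our *contributions* are:

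1. We give an explicit constant for irreducible quarter-plane walks with negative drift and show that its exponent has the right order. For large $L$,
$$\kappa^{-L^2/11}\le\beta_2(L,\kappa)\le\kappa^{-50L^2}.$$
2. We show that no bound of this form holds in dimension three. For large $L$, $\beta_3(L,\kappa)\ge\kappa^{-2^{L/3}}$.
3. We show that for every $M\ge4$, $\beta_M(L,\kappa)$ eventually exceeds every computable function of $L$.
4. We deduce that the explicit constant in [2, Theorem 4.4] is not valid. We also deduce that for $M\ge4$, any finite linear program for the bias terms that is computed from the transition probabilities is infeasible for some walks in the class, whatever the degree of its polynomials.

The lower bounds concern a single bias term at the origin, so they cannot be avoided by replacing $V$ with a fixed function that grows faster. They hold both for the number of jobs and for the indicator that the system is non-empty. We do not determine the order of $\beta_3$.

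Section 2 defines the model and Section 3 recalls the results that we use. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 gives the consequences for the geometric bound and for linear programming.

## 2 Model description

Let $R=(X_k)_{k\ge0}$ be a Markov chain on $S=\{0,1,\dots\}^M$ whose steps from $n$ lie in

$$N(n)=\{u\in\{-1,0,1\}^M\mid n+u\in S\}.$$

We write $p_u(n)=P(n,n+u)$ and $|n|=\sum_i n_i$. The unit vectors are $e_1,\dots,e_M$, and $\mathbf 1$ is their sum. A *path* of $R$ is a sequence of consecutive transitions with positive probability.

**Definition 2.1 (Width).** $R$ has *width* $L\ge1$ if $p_u(n)$ depends on $n$ only through $n\wedge L=(\min\{n_i,L\})_{i=1}^M$.

A walk of width $L$ is homogeneous, in the sense of [2], with respect to the partition of $S$ according to the value of $n\wedge L$. Conversely, a walk that is homogeneous with respect to a finite partition into boxes, as in the examples of [2], has finite width. A walk of width $L$ also has every larger width.

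**Definition 2.2 (Negative drift).** Let

$$\delta_i=\inf_{n:\,n_i>0}\Big(-\sum_{u}u_i\,p_u(n)\Big),\qquad \delta=\min_i\delta_i .$$

$R$ has *negative drift* if $\delta>0$.

**Definition 2.3.** $\mathcal R_M(L,\kappa)$ is the class of irreducible, aperiodic walks in dimension $M$ that have width $L$, satisfy $\delta\ge1/2$, and have all non-zero transition probabilities at least $\kappa$.

These walks are positive recurrent by Foster's criterion, applied to the function $V$ below. We normalize rewards so that

$$0\le F(n)\le 1+|n|. \tag{1}$$

Every component-wise linear reward of [2] satisfies (1) after scaling.

## 3 Preliminaries

### 3.1 The quadratic bound

The cumulative reward and the bias terms are

$$F^t(n)=\mathbb E_n\sum_{k<t}F(X_k),\qquad D^t_u(n)=F^t(n+u)-F^t(n),\quad u\in N(n).$$

**Theorem 3.1 ([2, Theorem 4.6]).** *Let $R$ be irreducible, aperiodic and positive recurrent with negative drift. Let $F$ be component-wise linear with coefficients at most one. Then there is $b_0<\infty$ such that for all $n$, $u$ and $t$,*

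$$|D^t_u(n)|\le V(n)+V(n+u)+b_0,\qquad V(n)=\sum_{i=1}^M\frac{n_i^2}{\delta_i}. \tag{2}$$

**Definition 3.2.** $\beta_M(L,\kappa)$ is the smallest $b_0\ge0$ for which (2) holds for every $R\in\mathcal R_M(L,\kappa)$ and every $F$ that satisfies (1).

### 3.2 Rearrangements and register machines

**Lemma 3.3 (Steinitz lemma, [10]).** *For any norm on $\mathbb R^d$, finitely many vectors of norm at most one with sum zero can be ordered so that all partial sums have norm at most $d$.*

A *register machine* has finitely many registers, which hold non-negative integers and are initially zero. Its program is a finite list of instructions of three kinds:

- increase a register and jump;
- test a register, decrease it if it is positive, and jump according to the outcome;
- stop.

Every computable function can be evaluated by a register machine [13].

## 4 Upper bounds on the constant

We first reduce the problem to finding short paths to the origin. Then we show that such paths exist in the quarter plane.

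### 4.1 A constant in terms of paths to the origin

The next lemma is the regeneration argument of [7, Proposition 2.1], adapted to finite horizons. Let $\tau=\min\{k\ge0\mid X_k=0\}$.

**Lemma 4.1.** *Let $R$ have negative drift, let $F$ satisfy (1), and put $r=8M/\delta^2$. Suppose that $\mathbb P_n(\tau\le\ell)\ge q>0$ whenever $|n|\le r$. Then (2) holds with $b_0=2r\ell/q$.*

*Proof.* Put $\theta=\delta/2$ and $y_k=\mathbb E_0e^{\theta X_{k,i}}$. Since $e^v\le1+v+v^2$ for $|v|\le1$, the mean of $e^{\theta u_i}$ over one step from $n$ is at most $1-\theta^2$ if $n_i>0$, and at most $1+\theta+\theta^2$ if $n_i=0$. Hence

$$y_{k+1}\le(1-\theta^2)y_k+\theta+2\theta^2 .$$

By induction $y_k\le2+1/\theta$, so $\mathbb E_0X_{k,i}\le(y_k-1)/\theta\le6/\delta^2$. Therefore $\mathbb E_0F(X_k)\le\bar f:=1+6M/\delta^2$ for all $k$.

By the strong Markov property,

$$F^t(n)-F^t(0)=\mathbb E_n\sum_{k<\tau\wedge t}F(X_k)-\mathbb E_n\big[F^t(0)-F^{t-\tau\wedge t}(0)\big].$$

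Both terms on the right are non-negative, and the second is at most $\bar f\,\mathbb E_n\tau$. Thus

$$|F^t(n)-F^t(0)|\le\mathbb E_n\sum_{k<\tau}\big(|X_k|+\bar f\big). \tag{3}$$

Since $\bar f+M/\delta\le r$, we have

$$PV(n)-V(n)\le-2|n|+M/\delta\le-(|n|+\bar f)+r\,\mathbb 1\{|n|\le r\}.$$

Summing this along the walk bounds the right side of (3) by $V(n)$ plus $r$ times the expected number of visits to $\{|n|\le r\}$ before $\tau$.

Group these visits into trials. A trial starts at the first visit not yet covered and lasts $\ell$ steps. It contains at most $\ell$ visits, and it reaches the origin with conditional probability at least $q$. So the expected number of visits is at most $\ell/q$, and

$$|F^t(n)-F^t(0)|\le V(n)+r\ell/q.$$

Apply this to $n$ and $n+u$. ∎

For $M=1$ and $\delta\ge1/2$ we may take $\ell=32$ and $q=2^{-32}$, so $\beta_1$ is bounded by an absolute constant. For general $M$, the path lengths in an irreducible walk depend only on which transitions are possible. There are finitely many such patterns of a given width, so $\beta_M(L,\kappa)$ is always finite.

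### 4.2 Short paths in the quarter plane

Let $M=2$ and let $R$ have width $L$. An *interior step* is a step that has positive probability on $[L,\infty)^2$. Let $\Lambda$ be the set of all finite sums of interior steps, including the empty sum. The following lemma also holds with the two coordinates exchanged.

**Lemma 4.2.** *Let $x,y\ge1$ be integers and $s\in\{-1,1\}$.*

(a) *If $sxe_1\in\Lambda$, then $sxe_1$ is a sum of elements of $\Lambda\cap\{se_1,2se_1\}$.*

(b) *If $(-x,y)\in\Lambda$, then $(-1,1)\in\Lambda$ and $(-x+1,y-1)\in\Lambda$.*

*Proof.* Fix a collection of interior steps with the given sum.

(a) The case $x\le2$ is trivial. Otherwise, pair each upward step with a downward step and leave the remaining steps single. Each group has sum $je_1$ with $|j|\le2$, and in some group $j$ has sign $s$. Remove that group and use induction.

(b) It suffices to find a subcollection with sum $(-1,1)$. This is trivial if $x=y=1$ or if the step $(-1,1)$ occurs. Otherwise, the values $u_2-u_1$ add up to $x+y\ge3$. The only steps that contribute positively are $(-1,0)$ and $(0,1)$, and each contributes one. So one of them occurs at least twice.

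If $(-1,0)$ occurs twice, take a step $(0,1)$ or $(1,1)$, which exists because $y\ge1$, and add one or two copies of $(-1,0)$. If $(0,1)$ occurs twice, take a step $(-1,0)$ or $(-1,-1)$, which exists because $x\ge1$, and add one or two copies of $(0,1)$. ∎

We now reduce the walk to a system with one counter and shorten its paths by hill cutting, a method that goes back to [15]. One-counter systems with $Q$ control states have shortest paths of length $O(Q^2)$ [3]. Here a single move of the reduced system can stand for many steps of the walk, so we need a bound on the counter instead. We obtain a linear bound because the control states are arranged on a line.

**Lemma 4.3.** *Let $K\ge L+4$ and $n,n'\in[0,K]^2$. If there is a path of $R$ from $n$ to $n'$, then there is one inside $[0,7K+14]^2$.*

*Proof.* Call $\max\{m_1,m_2\}$ the *height* of a state $m$. Let

$$S_K=\{m\mid\min\{m_1,m_2\}\le K\},\qquad \partial=\{m\mid\min\{m_1,m_2\}=K\}.$$

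The set $\partial$ consists of two half-lines. Define a directed graph $\Gamma$ on $S_K$ with three kinds of edges:

- the transitions of $R$ between states of $S_K$;
- *slides* $m\to m+je_i$, where both ends are in $\partial$, $j\in\{\pm1,\pm2\}$ and $je_i\in\Lambda$;
- *crossings* $(h,K)\to(K,h)$ if $(-1,1)\in\Lambda$, and $(K,h)\to(h,K)$ if $(1,-1)\in\Lambda$, for all $h>K$.

Every edge changes the height by at most two.

*Step 1: passing between $R$ and $\Gamma$.* The displacement of a slide or a crossing is a sum of interior steps. Subtract from these steps their average, and apply Lemma 3.3 with the maximum norm. This orders the steps so that they stay within distance four of the segment joining the two ends. They then stay in $[L,\infty)^2$ and form a path of $R$. So every path in $\Gamma$ gives a path of $R$ whose maximal height is larger by at most four.

Conversely, an excursion of $R$ outside $S_K$ starts and ends in $\partial$, and its displacement is in $\Lambda$. If both ends are on the same half-line, Lemma 4.2(a) replaces it by slides. Otherwise, by symmetry, it leads from $(K+x,K)$ to $(K,K+y)$ with $x,y\ge1$. Apply Lemma 4.2(b) $\min\{x,y\}$ times, and then Lemma 4.2(a). This replaces the excursion by slides and one crossing at height $K+\min\{x,y\}$.

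It therefore suffices to show that a shortest path from $n$ to $n'$ in $\Gamma$ has height at most $7K+10$.

*Step 2: phases.* For $h\ge K+2$ and $0\le c\le K$, give the state $(h,c)$ *phase* $c$ and the state $(c,h)$ phase $2K+1-c$. There are $Q=2K+2$ phases. Among these states, the existence of an edge depends only on the two phases and the height difference. An edge changes the phase by at most one, and if it changes the phase, then it changes the height by at most one.

Consider a subpath at heights at least $K+2$ whose net rise is at least $Q$. Read its moves in order and maintain a reduced list. A move that keeps the phase is erased. A move that undoes the phase change of the last move in the list is erased together with that move. Any other move is appended.

The phases along the list are strictly monotone, so it has at most $Q-1$ moves and its net rise is at most $Q-1$. Let $\Delta$ be the total height change of the erased moves. It starts at zero, changes by at most two at a time, and is positive at the end. When it first becomes positive, it equals 1 or 2.

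Hence an initial part of the subpath can be replaced by a strictly shorter sequence of at most $Q-1$ moves, each changing the height by at most one. The new sequence ends in the same phase and is lower at its end by 1 or 2. In the same way, a subpath with net fall at least $Q$ has a replacement that is higher at its end by 1 or 2.

*Step 3: cutting.* Put $h_0=K+Q+3$, and suppose that the shortest path has a peak of height at least $h_0+2Q+2=7K+11$. Take the maximal subpath around this peak with all heights at least $h_0$. It begins and ends at height at most $h_0+1$.

Split its part before the peak at the first time that it has risen by at least $Q$. The height there is at most $h_0+Q+2$, so both pieces rise by at least $Q$. Likewise, the part after the peak splits into two pieces that each fall by at least $Q$.

Apply Step 2 to one or both rising pieces so that the total lowering is exactly 2. Apply it to one or both falling pieces so that the total raising is exactly 2. The moves in between are shifted down by at most two, and all modified parts stay at height at least $h_0-2-(Q-1)=K+2$. The result is a shorter path in $\Gamma$ from $n$ to $n'$, a contradiction. ∎

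**Theorem 4.4.** *Let $R$ be an irreducible quarter-plane walk of width $L$ with negative drift, whose non-zero transition probabilities are at least $\kappa$. Put*

$$r=16/\delta^2,\qquad K=\max\{L+4,\lceil r\rceil\},\qquad \ell=(7K+15)^2 .$$

*Then (2) holds with $b_0=2r\ell\kappa^{-\ell}$ for every $F$ that satisfies (1). In particular, $\beta_2(L,\kappa)\le\kappa^{-50L^2}$ for all $\kappa\le1/16$ and all $L$ above an absolute constant.*

*Proof.* By Lemma 4.3, every state with $|n|\le r$ has a path to the origin inside a box of $\ell$ states. After deleting loops, this path has fewer than $\ell$ steps. Apply Lemma 4.1 with $q=\kappa^\ell$. If $\delta\ge1/2$ and $L\ge60$, then $r\le64$ and $\ell=(7L+43)^2$, which gives the last claim. ∎

## 5 Lower bounds on the constant

Throughout this section $M\ge2$ and $0<\kappa\le1/(8M)$. States are written as $n=(a,b,z)$, where $z$ collects the last $M-2$ coordinates. We first give a general construction and then apply it in dimensions two, three and four.

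### 5.1 Random walks with two traps

The *drain* $\sigma:S\to S$ lowers every positive coordinate by one. It leaves zero coordinates at zero, apart from three exceptions in the first two coordinates, where it acts as

$$(1,0)\mapsto(0,1),\qquad(0,1)\mapsto(1,0),\qquad(0,2)\mapsto(1,1).$$

Iterating $\sigma$ leads from every state either to the origin or to the cycle formed by $e_1$ and $e_2$. Our walks follow $\sigma$ most of the time, and moving between these two attractors will require an escape from a trap. Let $U=\{n\mid a\ge b+2\}$.

**Definition 5.1 (Trap).** A *trap* of width $L\ge3$ and depth $T\ge1$ consists of a set $W\subseteq U\cap\{b<L\}$, sets $E(n)\subseteq N(n)$ of *extra steps* for $n\in W$, and a function $\psi:W\to\{0,1,\dots\}$, with the following properties.

1. $2e_1\in W$. If $n\in W$ and $(a,b)\ne(2,0)$, then $\sigma(n)\in W$.
2. Each $E(n)$ has at most two elements, and $n+E(n)\subseteq U$. Membership in $W$ and the set $E(n)$ depend only on $n\wedge L$.
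3. $\psi(2e_1)\le1$. Within $W$, an extra step raises $\psi$ by at most one, and $\psi(\sigma(n))\le\max\{\psi(n)-1,0\}$.
4. An *escape path* starts at $2e_1$, uses drain steps and extra steps, and stays in $W$ until its last state, which is in $U\setminus W$. There is an escape path, and every escape path contains a state of $W$ with $\psi\ge T$.

Given a trap, let $W'$ be its mirror image under exchange of $a$ and $b$, with the mirrored extra steps and function $\psi$. Put

$$\mathcal A=W\cup\{n\mid(a,b)\in\{(1,0),(0,1)\}\},\qquad \mathcal B=W'\cup\{n\mid(a,b)\in\{(0,0),(1,1)\}\}.$$

These sets are disjoint, and $\sigma$ maps each of them into itself. In $\mathcal A\cup\mathcal B$, the only extra steps from states outside $W\cup W'$ are

$$e_1\to2e_1,\qquad 0\to e_1+e_2,\qquad e_1+e_2\to2e_2 .$$

States outside $\mathcal A\cup\mathcal B$ are called *free*. They have the extra steps $e_1,\dots,e_M$ and $\mathbf 1$.

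The *walk of the trap* takes each available extra step with probability $\kappa$, and moves from $n$ to $\sigma(n)$ with the remaining probability.

**Lemma 5.2.** *The walk of a trap of width $L$ belongs to $\mathcal R_M(L,\kappa)$.*

*Proof.* The walk has width $L$ by construction. The extra steps have total probability at most $(M+1)\kappa\le3/16$, and the drain lowers every positive coordinate. So $\delta\ge5/8$, and all non-zero probabilities are at least $\kappa$. The origin has a loop, so it remains to prove irreducibility.

Every state drains to $0$ or $e_1$. From either of these, an escape path or its mirror image leads to a free state. If $m$ is free, then so is $m+\mathbf 1$, because $\sigma(m+\mathbf 1)=m$ and $\mathcal A\cup\mathcal B$ is invariant under $\sigma$. Hence the walk can reach the region $\{a,b\ge L\}$, where all states are free.

Given any target $n$, the walk can then use the steps $e_i$ to reach $n+k\mathbf 1$ for some large $k$. From there, $k$ drain steps lead to $n$. ∎

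The next lemma shows that a bias term at the origin keeps growing until escapes become likely.

**Lemma 5.3.** *Consider the walk of a trap of width $L$ and depth $T$, and a reward with $\mathbb 1\{n\ne0\}\le F(n)\le|n|$. Then for every integer $t\ge1$ with $30Mt^2(4\kappa)^T\le1$,*

$$D^t_{e_1}(0)\ge t/2 .$$

*Moreover, if $T$ exceeds a constant that depends only on $M$, then*

$$\beta_M(L,\kappa)\ge\sup_tD^t_{e_1}(0)-2\ge\kappa^{-T/5}. \tag{4}$$

*Proof.* Start the walk at $e_1$ or at $0$, and let $\zeta$ be the time at which it leaves $\mathcal A$ or $\mathcal B$, respectively. Set $\psi=0$ outside $W\cup W'$, and put $\theta=1/(4\kappa)$.

Before time $\zeta$, extra steps have total probability at most $2\kappa$. At a state with $\psi\ge1$, one step therefore multiplies $\theta^\psi$ on average by at most $1/\theta+2\kappa\theta\le1$. At a state with $\psi=0$, it increases $\theta^\psi$ on average by at most $2\kappa\theta=1/2$. So if the walk is stopped at $\zeta$ or on reaching $\psi\ge T$, whichever comes first, the mean of $\theta^\psi$ at time $t$ is at most $1+t/2$.

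The walk enters $W$ only at $2e_1$, and $W'$ only at $2e_2$. Its trajectory up to $\zeta$ thus ends with an escape path or the mirror image of one, so it reaches $\psi\ge T$ before $\zeta$. By Markov's inequality,

$$\mathbb P(\zeta\le t)\le\eta:=(1+t/2)(4\kappa)^T .$$

Since $0\notin\mathcal A$, this gives $F^t(e_1)\ge t(1-\eta)$.

Now start at $0$, and let $Z_k$ be any coordinate of $X_k$ other than the first. In $\mathcal B$ the drain never raises this coordinate, and lowers it when it is positive. Hence, on $\{k<\zeta\}$,

$$\mathbb E[Z_{k+1}^2-Z_k^2\mid X_0,\dots,X_k]\le2\kappa(2Z_k+1)-(1-2\kappa)Z_k=2\kappa-(1-6\kappa)Z_k .$$

Summing over $k<t\wedge\zeta$ gives $\mathbb E_0\sum_{k<t\wedge\zeta}Z_k\le2\kappa t/(1-6\kappa)$. In $\mathcal B$ we have $a\le b$, so $|n|\le2b+|z|$ and

$$\mathbb E_0\sum_{k<t\wedge\zeta}|X_k|\le\frac{2M\kappa t}{1-6\kappa}\le\frac{2t}5 .$$

Also $|X_k|\le Mt$ for $k<t$, so $F^t(0)\le2t/5+Mt^2\eta$. Combining the two estimates,

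$$D^t_{e_1}(0)\ge t\Big(\frac35-(1+Mt)\eta\Big)\ge t\Big(\frac35-3Mt^2(4\kappa)^T\Big)\ge\frac t2 .$$

For (4), note that $V(0)+V(e_1)\le2$. Since $\kappa\le1/16$, we have $4\kappa\le\kappa^{1/2}$. So we may take $t=\lfloor\kappa^{-T/4}/\sqrt{30M}\rfloor$, and then $t/2-2\ge\kappa^{-T/5}$ for large $T$. ∎

It remains to build deep traps of small width.

### 5.2 Dimension two

**Theorem 5.4.** *For $M=2$ and every $L\ge3$ there is a trap of width $L$ and depth $(L-1)(L-2)/2$. Hence $\beta_2(L,\kappa)\ge\kappa^{-L^2/11}$ for all $\kappa\le1/16$ and all $L$ above an absolute constant.*

*Proof.* Let $W=\{(a,b)\mid b+2\le a\le L-1\}$, which has $T=(L-1)(L-2)/2$ states. List these column by column for $a=2,3,\dots,L-1$, going upward in even columns and downward in odd columns. Consecutive states in the list are nearest neighbors.

Let $\psi(n)\in\{1,\dots,T\}$ be the position of $n$ in the list. Each state has one extra step, to its successor, and the last state has the extra step $e_1$. A drain step moves to the previous column and so lowers $\psi$. The list gives an escape path, and every escape path contains the last state of the list. Now apply (4). ∎

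Together with Theorem 4.4, this shows that $\log\beta_2(L,\kappa)$ has exact order $L^2\log(1/\kappa)$.

### 5.3 Dimension three

With a third coordinate, the trap can move a number back and forth between two counters and halve it each time. Alternating transfers of this kind are familiar from the example of Hopcroft and Pansiot [11]. We arrange them so that drain steps never help the walk to escape.

**Theorem 5.5.** *For $M=3$ and every $k\ge1$ there is a trap of width $2k+3$ and depth $2^k-1$. Hence $\beta_3(L,\kappa)\ge\kappa^{-2^{L/3}}$ for all $\kappa\le1/24$ and all $L$ above an absolute constant.*

*Proof.* Write $n=(a,b,x)$, and let

$$W=\{n\in U\mid b\le2k-1\},\qquad\psi(n)=x,\qquad a_0=2k+2,\qquad y=\max\{a-a_0,0\}.$$

Write $b=2i+e$ with $e\in\{0,1\}$. Define the *source* $s$ and the *target* $s'$ by $(s,s')=(x,y)$ for even $i$, and $(s,s')=(y,x)$ for odd $i$.

For $b=0$ there is the extra step $e_1$ if $a<a_0$, and the *pump step* $e_3$ if $a=a_0$. In addition, each state of $W$ with $a\ge a_0$ has the following extra step:

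- if $e=0$ and $s\ge1$, raise $b$ and lower $s$;
- if $e=1$ and $s\ge1$, lower $b$, lower $s$ and raise $s'$;
- if $e=1$ and $s=0$, raise $b$.

Properties 1–3 of Definition 5.1 hold with $L=a_0+1$.

The three rules lead from $b=2i$ with $(s,s')=(2m+1,0)$ to $b=2i+2$ with new source $m$ and new target $0$. So we obtain an escape path by moving to $a=a_0$, pumping $x$ up to $2^k-1$, and following the rules until $b=2k$.

To bound the depth, consider

$$\Psi(n)=2^i\,(s+2s'+1+e).$$

The three rules and the step $e_1$ preserve $\Psi$. A drain step does not increase $x$ or $y$, so it does not increase $\Psi$ when $i$ is unchanged. A drain step from $b=2i+2$ to $b=2i+1$ exchanges the roles of the counters. It turns the value $2^{i+1}(s+2s'+1)$ into at most $2^i(s'+2s+2)$, which is no larger.

Thus only pump steps increase $\Psi$. An escape path starts with $\Psi=1$ and ends at $b=2k$ with $\Psi\ge2^k$. After its last pump step we therefore have $x+1=\Psi\ge2^k$, which proves property 4. Apply (4) with $k=\lfloor(L-3)/2\rfloor$. ∎

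### 5.4 Dimension four and higher

We now use two coordinates as counters and the other two to hold the position in a program. Negative drift forces that position to move all the time, and such a move must never lead to another point of the program. We therefore put at most one program point on each diagonal $a-b=j$. As a result, the program can jump by at most two positions at a time. The next lemma shows that this is enough.

**Lemma 5.6.** *Let $M\ge4$. From any register machine one can compute a width $L$ with the following property. If the machine stops with a number $T\ge1$ in some register, then there is a trap of width $L$ and depth $T$.*

*Proof.* *Step 1: arithmetic form.* We use the prime encoding of Minsky and Conway [13, 4], and assume that there are at least two instructions. Assign distinct primes to the instructions and registers, and let $p$ be their product. The *code* of a configuration is the prime of the current instruction, multiplied by each register prime raised to the content of that register.

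Write a code as $m=pq+d$ with $0\le d<p$. The residue $d$ determines the instruction and the set of empty registers. Unless the machine stops, the next code is therefore $c_dm$ for a rational number $c_d$ whose denominator divides both $p$ and $d$. So the next code is

$$g(m)=\alpha_dq+\gamma_d,$$

where $\alpha_d=c_dp$ and $\gamma_d=c_dd$ are non-negative integers.

No code has residue $0$. We set $\alpha_0=0$ and let $\gamma_0$ be the initial code. Call a residue $d\ne0$ *stopping* if it belongs to a stop instruction or to no code. Then $g(0),g(g(0)),\dots$ are the successive codes of the computation.

*Step 2: a machine with short jumps.* We evaluate this sequence with a machine that has configurations $(j,x,y)$, where $j\in\{2,\dots,J\}$ is a position and $x,y$ are counters. Any interval of positions can be arranged in a directed cycle with jumps of size at most two: go up through every second position and come down through the others.

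The $p$ positions $2,\dots,j_0$, where $j_0=p+1$, form one such cycle. They are followed by consecutive blocks $I_{p-1},I_{p-2},\dots,I_0$, the last of which ends at $J$. If $d$ is stopping, then $I_d$ is a single position. Otherwise it consists of a *tail* of $\gamma_d$ positions followed by a cycle of $\alpha_d+1$ positions, the first of which is its *head*. To *advance* means to move one position to the right on a tail, or to the next position on a cycle.

The machine has five rules, whose conditions are mutually exclusive. Counters change by one.

1. If $j<j_0$ and $x\ge1$, or if $j=j_0$ and $x\ge p$, advance and lower $x$. If $j=j_0$, also raise $y$.
2. If $j=j_0$, $x<p$ and $y=0$, raise $x$.
3. If $j_0\le j<J$, $x<p$ and $y\ge1$, move to $j+1$. Raise $x$ if $j+1$ is the first position of a block.
4. If $j\in I_d$, $x\ge p$ and $y\ge1$, stop if $d$ is stopping. Otherwise advance, lowering $y$ if $j$ is the head and raising $x$ if it is not.
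5. If $j>j_0$ and $y=0$, move to $j-1$.

Rule 2 takes $(j_0,0,0)$ to $(j_0,p,0)$. Now consider $(j_0,p+m,0)$ with $m=pq+d$. Rule 1 makes $q+1$ turns and ends at $(j_0,d,q+1)$. Under rule 3 the counter $x$ first reaches $p$ on entering the $(p-d)$-th block, which is $I_d$. If $d$ is stopping, the machine stops there.

Otherwise rule 4 adds $\gamma_d$ to $x$ on the tail. It then makes $q$ full turns, each adding $\alpha_d$ to $x$ and lowering $y$ by one. One more move makes $y=0$, and rule 5 leads to $(j_0,p+g(m),0)$.

So if the register machine stops with $T$ in a register, the run from $(j_0,0,0)$ stops. It passes through a configuration in which $x$ exceeds the final code, and hence $x\ge T$.

*Step 3: the trap.* Let $x,y$ be the third and fourth coordinates of the state. Further coordinates are ignored by the extra steps. Put

$$H=J+2,\qquad L=H+1,\qquad W=\{n\in U\mid a+b\le H\},\qquad\psi(n)=x .$$

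Represent position $j$ by the point

$$w_j=\big(\lfloor(H+j)/2\rfloor,\ \lfloor(H-j)/2\rfloor\big)$$

of the $(a,b)$-plane. It is the highest point of $W$ on the diagonal $a-b=j$, and it has $b\ge1$. If $|j-j'|\le2$, then $w_j$ and $w_{j'}$ differ by at most one in each coordinate.

At $(w_j,x,y)$ the extra step is the move of the machine from $(j,x,y)$, if there is one. Where the machine stops, the extra step is $e_1+e_2$, which leads to $U\setminus W$. The only other extra steps form an *entry path* with $x=y=0$. It goes from $(2,0)$ along the axis to $(j_0,0)$, and then diagonally up to $w_{j_0}$. Properties 1–3 of Definition 5.1 hold, because all tests involve constants below $L$.

The entry path followed by the run of the machine is an escape path. Conversely, no drain step from $W$ ends at a point $w_j$, since it would have to start at $w_j+(1,1)$, outside $W$. An escape path must leave $W$ from one of the points $w_j$. The last time that it arrives at the set of these points, it therefore does so through the entry path, in configuration $(j_0,0,0)$. From then on it takes no drain steps, so it follows the whole run and meets a state with $x\ge T$. ∎

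We finish with the busy beaver argument of Radó [14].

**Theorem 5.7.** *Let $M\ge4$, let $0<\kappa\le1/(8M)$, and let $\Phi$ be a computable function on the positive integers. For all sufficiently large $L$ there is a trap of width $L$ and depth at least $\Phi(L)$, and*

$$\beta_M(L,\kappa)\ge\Phi(L).$$

*Proof.* We may assume that $\Phi$ is increasing and $\Phi(L)\ge L$. Let $\lambda(k)$ be $k$ plus the largest width given by Lemma 5.6 for machines with at most $k$ instructions and $k$ registers. This function is computable and strictly increasing.

For all large $k$, one such machine stops with $\Phi(\lambda(k+1))$ in a register. It builds the number $k$ by repeated doubling, using $O(\log k)$ instructions, and then runs a fixed program.

If $\lambda(k)\le L<\lambda(k+1)$, its trap has width $L$ and depth $T=\Phi(\lambda(k+1))\ge\Phi(L)$. Since $\kappa^{-T/5}>T$ for large $T$, the bound on $\beta_M$ follows from (4). ∎

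## 6 Consequences for geometric bounds and linear programs

### 6.1 The explicit geometric bound

Theorem 4.4 of [2] bounds the bias terms by a geometric function times a constant. That constant is computed from drift parameters and from $\min_{n\in B}P(n,B)$ for a certain box $B$.

**Corollary 6.1.** *The bound in [2, Theorem 4.4], with its stated constant, fails for some walks in the quarter plane.*

*Proof.* We use the notation of that theorem. Take $F(n)=|n|$ and the walks of the traps in Theorem 5.4. A positive coordinate goes down with probability at least $13/16$ and up with probability at most $3/16$. So $r_1=r_2=2$ is admissible, $\varepsilon^*\ge7/32$, and we may choose $\varepsilon=1/8$. Then $f_0$ and $f_i^*$ are fixed, and $b$ and $v_B$ are bounded by absolute constants.

The box $B$ contains $\{0,1\}^2$, so $\sigma$ maps it into itself and $\min_{n\in B}P(n,B)\ge13/16$. Hence $\gamma$ and $M_B$ are also bounded by absolute constants. With $\rho=1-1/(2M_B)$, the asserted bound on $D^t_{e_1}(0)$ is at most an absolute constant.

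By Lemma 5.3, however, $\sup_tD^t_{e_1}(0)$ tends to infinity as $L\to\infty$ with $\kappa$ fixed. It also does so as $\kappa\to0$ with $L=3$. ∎

The gap is in [2, Lemma 3.7], which applies [12, Theorem 2.3] under the hypothesis $\min_{n\in B}P(n,B)>0$. That theorem requires the measures $P(n,\cdot)$, $n\in B$, to dominate a multiple of one common probability measure. The existence of some geometric bound is unaffected, since it follows from (2). In the quarter plane, our Theorem 4.4 provides a valid explicit replacement.

### 6.2 Linear programs

**Corollary 6.2.** *Let $M\ge4$, $\kappa=1/(8M)$ and $F(n)=|n|$. Consider an algorithm whose input is $L$ and a walk of width $L$ with transition probabilities that are multiples of $\kappa$. Suppose that it always terminates and reports either failure or a rational number. Suppose also that, for walks in $\mathcal R_M(L,\kappa)$, every reported number is an upper bound on $\sup_tD^t_{e_1}(0)$. Then, for every sufficiently large $L$, it reports failure on some walk in $\mathcal R_M(L,\kappa)$.*

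*Proof.* There are finitely many inputs for each $L$, so the reported numbers are bounded by a computable function $\Phi(L)$. By Theorem 5.7 and (4), for all large $L$ some trap of width $L$ has a walk with $\sup_tD^t_{e_1}(0)>\Phi(L)$. This walk is a valid input, and the algorithm cannot report a number for it. ∎

The constraints on the bounding functions in [2, Section 5] form a finite linear program with rational data, and any feasible point bounds $D^t_{e_1}(0)$. Solving it is therefore an algorithm of this kind. The same holds for every extension with polynomials of higher degree or finer partitions, as long as it is a finite rational linear program that can be computed for every input walk. All these programs are infeasible for some irreducible walks with negative drift in dimension four.

The termination requirement matters. For a walk that is promised to be irreducible, one can search for paths to the origin and then apply Lemma 4.1. Corollary 6.2 shows that the time needed by this or any other method has no computable bound in terms of $L$, since a method with such a bound could be cut off on all other inputs.

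## 7 Conclusions

We have studied the additive constant in the quadratic bound on the bias terms, for walks of width $L$ with drift at most $-1/2$ and non-zero transition probabilities at least $\kappa\le1/(8M)$. In the worst case it is bounded in dimension one, equal to $\kappa^{-\Theta(L^2)}$ in dimension two, and at least doubly exponential in $L$ in dimension three. From dimension four on, it has no computable bound in terms of $L$.

The examples rely on forbidding many transitions, and some such restriction is necessary. If every non-zero state has a transition that lowers $|n|$, then Lemma 4.1 gives $b_0=2r^2\kappa^{-r}$ with $r=8M/\delta^2$, independently of $L$. General explicit bounds therefore need an assumption on how the system can empty, in addition to negative drift.

Dimension three remains open. We do not know whether $\beta_3(L,\kappa)$ is bounded by a computable function of $L$.
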